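# Long-Run Stability of Anderson Acceleration with Random Errors for Generic Contractions in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local improvement theorems for Anderson acceleration assume that the coefficients of the iteration stay bounded, and for Monte Carlo errors they cover only finitely many steps. We remove both restrictions for the unmodified method of any depth $m$. The errors must have bounded conditional densities and moments of all orders. The Jacobian at the fixed point must be a Euclidean contraction and satisfy a nondegeneracy condition, which holds for symmetric matrices with enough distinct eigenvalues and, when the dimension $N$ is large relative to $m$, for almost every matrix.

For affine maps we bound the moments of the coefficients uniformly in the iteration index, the initial iterate, and the noise level. Generically this covers every order below $N-2m^2-8m-2$. For nonlinear maps we prove local improvement with high probability, and r-linear convergence when the noise decreases at a suitable geometric rate, provided the first noise level is small and at least the square of the initial error. For affine maps with Gaussian errors of constant size, the moment of order $N-m+1$ is infinite and the coefficients are almost surely unbounded.

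**Key words.** nonlinear equations, Anderson acceleration, local improvement, Monte Carlo errors, Remez inequality

**AMS subject classifications.** 65H10, 65C05, 65B99

## 1. Introduction

Let $G:R^N\to R^N$ have a fixed point $u^*$, and write
$$F(u)=G(u)-u,\qquad e=u-u^*.$$
Anderson acceleration [1] replaces the Picard step $u_{k+1}=G(u_k)$ by an affine combination of the last $m+1$ values of $G$. This paper concerns its long-run behavior when those values carry random errors, as they do when $G$ contains a Monte Carlo simulation.

The depth $m\ge1$ is fixed, $\|\cdot\|$ is the Euclidean norm, and $I_k=\{\max(0,k-m),\dots,k\}$ is the window at step $k$.

> **Algorithm 1.** Anderson($m$) with errors $\epsilon_k$.
>
> **for** $k=0,1,\dots$ **do**
> - Set $\hat G_k=G(u_k)+\epsilon_k$ and $\hat F_k=\hat G_k-u_k$.
> - Choose $\alpha^k$ with $\sum_{j\in I_k}\alpha_j^k=1$ to minimize the norm of $\bar F_k=\sum_{j\in I_k}\alpha_j^k\hat F_j$.
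> - Set $u_{k+1}=\sum_{j\in I_k}\alpha_j^k\hat G_j$.

The algorithm has no restart, safeguard, or regularization. A constant mixing parameter $\beta$ is covered by applying the results to the map $u\mapsto u+\beta F(u)$.

**Assumption 1.1.** *The Jacobian $A=G'(u^*)$ satisfies $\|A\|\le c$ for some $c\in(0,1)$. There are $\gamma,\rho_G>0$ such that $\|G(u)-u^*-Ae\|\le\gamma\|e\|^2$ whenever $\|e\|\le\rho_G$.*

A step of Algorithm 1 can amplify the errors by the factor
$$M_k=\sum_{j\in I_k}|\alpha_j^k| .$$
Toth and Kelley [19] proved local convergence of the error-free iteration under the hypothesis
$$M_k\le M_\alpha\quad\text{for all }k. \tag{1}$$
Toth, Ellis, Evans, Hamilton, Kelley, Pawlowski, and Slattery extended that analysis to inaccurate evaluations.

**Theorem 1** ([18, Theorems 2 and 3]). *Let $G$ be a Lipschitz continuously differentiable contraction near $u^*$ with constant $c$, let $\hat c\in(c,1)$, and assume (1). If $\|e_0\|$ and $\bar\epsilon$ are small enough and $\|\epsilon_k\|\le\bar\epsilon$ for all $k$, then*
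$$\|F(u_k)\|\le\hat c^{\,k}\|F(u_0)\|+O\!\left(\frac{M_\alpha\bar\epsilon}{1-\hat c}\right).$$
*For Monte Carlo errors the same estimate holds for any prescribed finite number of steps, with any prescribed probability below one, if the sample size is large enough.*

Hypothesis (1) concerns the output of the algorithm and cannot be checked in advance. It is also most doubtful where Theorem 1 is most useful. Near stagnation the least-squares problem is fitting noise. Large coefficients amplify that noise, the amplified noise enters later least-squares problems, and the effect might feed on itself. The experiments in [18] nevertheless show stagnation at about the Picard level. The question is whether the unmodified iteration is in fact stable.

Later work on general depth either keeps (1) [3, 9], assumes that the residual differences are well conditioned [13], or changes the method. The changes include regularization [16, 17, 20], constraints on the coefficients [2, 11], and adaptive restarts or depth [7]. The error tolerances in [12], for linear problems, depend on a singular value of the computed least-squares matrix. For exact evaluations, Quartz, Liu, and De Sterck [14] prove convergence results at depth one without (1), and construct smooth contractions on which each depth $m\ge2$ diverges from some starting point. We know of no earlier result that controls the unmodified noisy iteration for all time without a hypothesis on its iterates.

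We replace (1) by a condition on the Jacobian. Let $B=I-A$ and
$$\mathcal S=\operatorname{span}\{(B^\top)^aB^b+(B^\top)^bB^a:\ 0\le a,b\le2m,\ a+b\ge1\}.$$
Write $s_r(\cdot)$ for the $r$th largest singular value.

**Assumption 1.2.** *There is an integer $r$ with $(2m+1)^2(2m+2)\le r\le N$ such that*
$$\kappa=\inf_{S\in\mathcal S}s_r(I-S)>0 .$$

We set
$$\nu=r-2(m+1)^2,$$
so that $\nu\ge28$. Section 3 shows that $\kappa>0$ with $r=N-4m$ for almost every $A$, and for every symmetric $A$ with simple eigenvalues. For those matrices the assumption asks only that $N\ge40$ when $m=1$, that $N\ge158$ when $m=2$, and so on.

Under Assumptions 1.1 and 1.2 and the error model below, we prove the following.

- For affine $G$ and every $p<\nu$, the moment $E\,M_k^p$ is bounded independently of $k$, of $u_0$, and of the noise level (Theorem 7).
- For affine $G$, a local improvement estimate holds for all time, with a noise term bounded in $L^p$. For nonlinear $G$ it holds with high probability for a number of steps polynomial in the reciprocal of the noise level, and for all time if the noise decreases at a suitable rate. The nonlinear results require the first noise level to be small and at least $\|e_0\|^2$ (Theorem 8 and Corollary 9).
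- For affine $G$ with Gaussian errors of constant size, (1) is false with probability one, and $E\,M_k^{N-m+1}=\infty$ for $k>m$ (Theorem 12). The generic range of $p$ is therefore optimal up to an additive term that depends only on $m$.

### 1.1. The class of errors

Let $u_0$ be deterministic. Let $\{\mathcal F_k\}$ be a filtration, trivial for $k<0$, such that $\epsilon_k$ is $\mathcal F_k$-measurable. Then $u_k$ is $\mathcal F_{k-1}$-measurable.

**Assumption 1.3.** *There are $q\in(0,1]$, deterministic noise levels $\sigma_k>0$ with $q\sigma_k\le\sigma_{k+1}\le\sigma_k$, and constants $b_0,b_1,\dots$ with the following property. Conditionally on $\mathcal F_{k-1}$, the vector $\epsilon_k/\sigma_k$ has a density on $R^N$ bounded by $b_0$, and*
$$E\big[\|\epsilon_k/\sigma_k\|^n\mid\mathcal F_{k-1}\big]\le b_n\qquad(n\ge1).$$

The errors may be biased and dependent, and their law may depend on the iterates.

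For a Monte Carlo average of $N_{MC}$ independent scores, as in [18, 21], the noise level is $N_{MC}^{-1/2}$. If the scores are unbiased and have uniformly bounded moments of each order, then so does the normalized error. If their densities are bounded by $b$, the density of the normalized error is bounded by $e^{N/2}b$ [5].

A deterministic error of norm at most $\sigma_k$, such as that of an inner solver, satisfies the assumption once $\sigma_k$ times an independent standard Gaussian vector is added to it.

Since $N>m$, the density condition makes the residuals in each window linearly independent almost surely. The coefficients in Algorithm 1 are therefore almost surely unique.

## 2. Theory

The analysis compares Algorithm 1 with a Tikhonov-regularized iteration, which is used only in the proof. With a large enough penalty, that iteration has bounded coefficients for every sequence of errors of a given size.

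It is well known that noise acts like a Tikhonov penalty on average [4]. That alone does not suffice here, because old errors are correlated with later residuals and the penalty we need is much larger than the noise. We show instead that an infinitesimal change of the errors reproduces an infinitesimal penalty exactly. The coefficients are rational functions of bounded degree, so polynomial inequalities carry the bound from the large penalty back to zero penalty.

In this section, $C$ denotes constants that may depend on $N,m,A,c,r,\gamma,\rho_G,q,\{b_n\}$, and the exponents under discussion. They never depend on $k$, $u_0$, or $\sigma_0$. **The map $G$ is affine until subsection 2.4.**

### 2.1. Preliminaries

Put $z_j=\hat G_j-u^*$. Then
$$\hat F_j=\epsilon_j-Be_j,\qquad z_j=e_j+\hat F_j,\qquad e_{k+1}=\sum_{j\in I_k}\alpha_j^kz_j. \tag{2}$$
These relations have two consequences, both valid for any coefficients that sum to one. First,
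$$F(u_{k+1})=A\bar F_k-\sum_{j\in I_k}\alpha_j^k\epsilon_j. \tag{3}$$
Second, induction on $j\ge l$ gives
$$\hat F_j=\epsilon_j+\sum_{i=l}^{j-1}\sum_{a=1}^{j-i}\pi_{jia}B^a\epsilon_i+y_j, \tag{4}$$
where $y_j$ is a linear combination of
$$B^ae_l\quad(1\le a\le j-l+1),\qquad B^az_i\quad(i\in I_l\setminus\{l\},\ 1\le a\le j-l).$$
All the scalars in this representation are fixed polynomials in $\alpha^l,\dots,\alpha^{j-1}$. Error-free representations of this kind appear in [8]. The feature of (4) that matters here is that $\epsilon_j$ is the only term with no factor of $B$.

We use two facts about a real polynomial $w$ of degree at most $D$ on a convex body $K\subset R^d$. Write $\|w\|_K=\max_K|w|$. Equivalence of norms gives
$$\max_K\|\nabla w\|\le C(K,D)\|w\|_K. \tag{5}$$
The Remez inequality of Brudnyi and Ganzburg [6] states that, for measurable $\Omega\subset K$ of positive volume,
$$\|w\|_K\le\left(\frac{4d\operatorname{vol}K}{\operatorname{vol}\Omega}\right)^{D}\sup_\Omega|w|. \tag{6}$$
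In particular, if $w\not\equiv0$, then
$$\operatorname{vol}\{x\in K:|w(x)|\le\delta\|w\|_K\}\le4d\,\delta^{1/D}\operatorname{vol}K. \tag{7}$$

We also need an elementary bound on least-squares coefficients. Related bounds appear in [7, 13], and [10] connects residual reduction with the conditioning of a residual basis.

**Lemma 2.** *Let $v_0,\dots,v_n$ be vectors in a Euclidean space, and let $h_j$ be the distance from $v_j$ to the affine hull of $v_0,\dots,v_{j-1}$. Suppose that $h_j>0$ and $h_j\ge\omega\|v_j\|$ for $1\le j\le n$, where $\omega>0$. Then the affine combination $\sum\alpha_jv_j$ of least norm satisfies*
$$\sum_j|\alpha_j|\le2(3+2/\omega)^n.$$

*Proof.* Let $w_j$ be the point of least norm in the affine hull of $v_0,\dots,v_j$. Then
$$\|w_j\|\le\|w_{j-1}\|\le\|v_j\|+h_j\le(1+1/\omega)h_j.$$
Set $a_j=\sum_{i\le j}\alpha_i$, $x_j=\sum_{i\le j}\alpha_iv_i$, and $L_j=(3+2/\omega)^{n-j}$. We show by downward induction that $|a_j|\le L_j$ and $\|x_j\|\le L_j\|w_j\|$. Both hold for $j=n$.

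Suppose that they hold for some $j\ge1$. Modulo differences of $v_0,\dots,v_{j-1}$, the vector $x_j-a_jw_{j-1}$ equals $\alpha_j(v_j-w_{j-1})$. Hence
$$|\alpha_j|h_j\le\|x_j-a_jw_{j-1}\|\le2L_j\|w_{j-1}\|.$$
It follows that
$$|\alpha_j|\le2L_j(1+1/\omega)=L_{j-1}-L_j,\qquad\|\alpha_jv_j\|\le(2L_j/\omega)\|w_{j-1}\|.$$
These give both bounds for $j-1$. Finally, $|\alpha_0|\le L_0$ and $\sum_{j\ge1}|\alpha_j|\le L_0-1$. ∎

We write $\bar M=2\big(3+12/(1-c)\big)^m$ for the bound in Lemma 2 with $\omega=(1-c)/6$ and $n=m$.

### 2.2. Uniformly bounded errors

This subsection studies a block of $T=2m+1$ consecutive steps, numbered $1,\dots,T$.

A *starting configuration* consists of $u_1$ and up to $m$ earlier pairs $(u_j,\hat G_j)$, $j=0,-1,\dots$, whose residuals $\hat F_j$ are affinely independent. Nothing is assumed about the size, accuracy, or conditioning of these data. The window $I_k$ now consists of the available indices between $k-m$ and $k$. The errors $\epsilon=(\epsilon_1,\dots,\epsilon_T)$ range over $\mathcal B^T$, the product of $T$ copies of the unit ball $\mathcal B\subset R^N$.

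The *regularized iteration* chooses its coefficients to minimize
$$\Big\|\sum_{j\in I_k}\alpha_j\hat F_j\Big\|^2+\lambda\sum_{j\in I_k,\ j\ge1}\alpha_j^2\quad\text{subject to }\sum_{j\in I_k}\alpha_j=1,\qquad\lambda=\frac{4(m+1)}{(1-c)^2}. \tag{8}$$
The minimizer is always unique, because the unpenalized residuals are affinely independent.

**Lemma 3.** *For every starting configuration and every $\epsilon\in\mathcal B^T$, the regularized iteration satisfies $M_T\le\bar M$.*

*Proof.* For $j\ge1$ let $v_j=(\hat F_j,\sqrt\lambda\,\mathbf e_j)$, where $\mathbf e_j$ is the $j$th coordinate vector of $R^T$. Let $m+1\le k<T$. Problem (8) finds the point of least norm in the affine hull of $\{v_j:j\in I_k\}$. Call that norm $\rho$. Then
$$\|\bar F_k\|\le\rho,\qquad M_k\le\sqrt{(m+1)/\lambda}\;\rho=\tfrac{1-c}2\rho .$$
Since $\lambda\ge1$, (3) gives
$$\|v_{k+1}\|\le\tfrac{1+c}2\rho+2\sqrt\lambda .$$
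The distance $h$ from $v_{k+1}$ to the same affine hull satisfies $h\ge\sqrt\lambda$ and $\rho\le h+\|v_{k+1}\|$. Substituting these bounds gives $\frac{1-c}2\|v_{k+1}\|\le3h$.

The hull contains $v_{m+1},\dots,v_k$. Lemma 2 therefore applies to $v_{m+1},\dots,v_T$ with $\omega=(1-c)/6$. ∎

The next lemma supplies the directions in which we will perturb the errors.

**Lemma 4.** *Let Assumption 1.2 hold. For each $\eta>0$ there is $\delta>0$ such that, for every subspace $Y\subset R^N$ with $\dim Y\le T^3$,*
$$\operatorname{vol}\{x\in\mathcal B:\operatorname{dist}(x,Y+\mathcal Sx)<\delta\}\le\eta\operatorname{vol}\mathcal B .$$

*Proof.* Let $P$ be the orthogonal projector onto $Y^\perp$, and let $n=\max_x\dim P\mathcal Sx$. Then $n\le\dim\mathcal S<T^2$. Choose $S_1,\dots,S_n\in\mathcal S$ so that the Gram determinant $w(x)$ of $PS_1x,\dots,PS_nx$ is not identically zero. If $n=0$, take $w=1$.

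Where $w(x)\ne0$, these vectors form a basis of $P\mathcal Sx$. The component of $x$ orthogonal to $Y+\mathcal Sx$ is then
$$\phi(x)=P(I-S(x))x,\qquad S(x)=\sum_it_i(x)S_i .$$
By the normal equations, the $t_i$ are rational functions with denominator $w$. Thus $\phi=v/w$ for a vector polynomial $v$ of degree at most $2n+1$.

The derivative
$$\phi'(x)=P(I-S(x))-\sum_i(PS_ix)\nabla t_i(x)^\top$$
differs from $I-S(x)$ by a matrix of rank at most $T^3+n<r$. Hence $\|\phi'(x)\|\ge s_r(I-S(x))\ge\kappa$. In particular $v\not\equiv0$, and almost everywhere
$$\kappa\le\|\phi'(x)\|\le\|\phi(x)\|\left(\frac{\|v'(x)\|}{\|v(x)\|}+\frac{\|\nabla w(x)\|}{|w(x)|}\right).$$
Apply (5) to $w$ and to all components of $v$. Apply (7) to $w$ and to the component of $v$ with the largest maximum on $\mathcal B$. Outside a set of relative volume $\eta$, the factor in parentheses is then bounded by a constant that depends only on $N$, $m$, and $\eta$. This gives the lower bound on $\|\phi(x)\|$. ∎

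The following estimate is the core of the paper. However bad the starting configuration is, most error sequences lead to moderate coefficients at the end of the block.

**Theorem 5.** *Let $G$ be affine and let Assumptions 1.1 and 1.2 hold. There are $C$ and $\theta>0$ such that, for every starting configuration and every $t\ge1$, the unregularized iteration satisfies*
$$\operatorname{vol}\{\epsilon\in\mathcal B^T:M_T>t\}\le Ct^{-\theta}.$$

*Proof.* The vector $\hat F_j-\epsilon_j$ depends only on earlier errors. Hence, for almost every $\epsilon$, all $T$ least-squares problems have unique solutions.

*Step 1: the coefficients as functions of a Gram matrix.* Form the list of vectors
$$\hat F_j\ \ (j\le0),\qquad B^ae_1\ \ (1\le a\le T),\qquad B^az_j\ \ (j\le0,\ 1\le a<T),$$
$$B^a\epsilon_i\ \ (1\le i\le T,\ 0\le a\le T-i).$$
Each of the two lines has at most $(m+1)T$ members, so the list has at most $T(T+1)$. Let $\Gamma(\epsilon)$ be its Gram matrix. The entries of $\Gamma$ are polynomials in $\epsilon$ of degree at most two. Let $\Delta$ be the diagonal matrix with ones in the positions of $\epsilon_1,\dots,\epsilon_T$ and zeros elsewhere.

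By (4) with $l=1$, each $\hat F_j$ has a coordinate vector $\varphi_j$ with respect to the list, and $\varphi_j$ is a fixed polynomial in the earlier coefficients. Its coordinate on $\epsilon_i$ is one if $i=j$ and zero otherwise. Consequently
$$\varphi_i^\top(\Gamma(\epsilon)+s\Delta)\varphi_j=\hat F_i^\top\hat F_j+\begin{cases}s,&i=j\ge1,\\0,&\text{otherwise.}\end{cases}$$
Thus one and the same recursion produces the unregularized coefficients from $\Gamma(\epsilon)$ and the regularized coefficients from $\Gamma(\epsilon)+\lambda\Delta$.

At each step, the Lagrange system for the coefficients is nonsingular exactly when the minimizer is unique. Apply Cramer's rule $T$ times, clearing the earlier denominators at each step. This gives polynomials $P_j$ and $Q$ in the entries of a symmetric matrix such that
$$\alpha_j^T=\frac{P_j(\Gamma(\epsilon)+s\Delta)}{Q(\Gamma(\epsilon)+s\Delta)}, \tag{9}$$
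with $s=0$ for the unregularized iteration and $s=\lambda$ for the regularized one. The denominator is nonzero whenever all $T$ minimizers are unique. The degrees are at most a number $D$ that depends only on $m$.

*Step 2: a change of the errors that imitates the penalty.* Fix $i$. Let $Y_i$ be the span of the vectors $(B^\top)^ay$, where $0\le a\le T-i$ and $y$ runs over the members of the list other than the $B^b\epsilon_i$. This space does not depend on $\epsilon_i$. With $n=T-i+1\le T$,
$$\dim Y_i\le n\big(T(T+1)-n\big)\le T^3.$$

Apply Lemma 4 with $\eta=1/(2T)$, together with Fubini's theorem. We obtain $\delta>0$, independent of the starting configuration, and a set $\Omega\subset\mathcal B^T$ of at least half the volume, on which
$$\operatorname{dist}(\epsilon_i,Y_i+\mathcal S\epsilon_i)\ge\delta\qquad(1\le i\le T).$$
For $\epsilon\in\Omega$, rescale the component of $\epsilon_i$ orthogonal to $Y_i+\mathcal S\epsilon_i$ to obtain a vector $x_i$ with
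$$x_i\perp Y_i+\mathcal S\epsilon_i,\qquad2x_i^\top\epsilon_i=1,\qquad\|x_i\|\le1/(2\delta).$$

Differentiate $\Gamma$ at $\epsilon$ in the direction $x=(x_1,\dots,x_T)$. The entry $(B^a\epsilon_i)^\top B^b\epsilon_i$ has derivative
$$x_i^\top\big[(B^\top)^aB^b+(B^\top)^bB^a\big]\epsilon_i ,$$
which is one if $a=b=0$ and zero otherwise. Every other entry has derivative zero, because $x_i\perp Y_i$ for all $i$. Therefore
$$\Gamma'(\epsilon)x=\Delta. \tag{10}$$

*Step 3: from an infinitesimal penalty to a finite one.* For a polynomial $W$ of degree at most $D$ in the entries of a symmetric matrix, define
$$[W]=\max_{\epsilon\in\mathcal B^T}|W(\Gamma(\epsilon))|,\qquad W_s=W(\,\cdot+s\Delta),\qquad\partial W=\frac{d}{ds}W_s\Big|_{s=0}.$$
The functions $W\circ\Gamma$ and $(\partial W)\circ\Gamma$ are polynomials in $\epsilon$ of degree at most $2D$. For $\epsilon\in\Omega$, (10) and (5) give
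$$|(\partial W)(\Gamma(\epsilon))|=|\nabla(W\circ\Gamma)(\epsilon)^\top x|\le C[W].$$
By (6), $[\partial W]\le C[W]$. The constants in (5) and (6) depend only on the degree, the domain, and the relative volume of $\Omega$. Hence $C$ is independent of the starting configuration.

Iterating this estimate in the finite Taylor expansion $W_s=\sum_{n=0}^Ds^n\partial^nW/n!$ gives $[W_{\pm\lambda}]\le C[W]$. Since $W=(W_\lambda)_{-\lambda}$, it follows that
$$C^{-1}[W]\le[W_\lambda]\le C[W]. \tag{11}$$

*Step 4: conclusion.* Lemma 3 and (9) imply $[(P_j)_\lambda]\le\bar M[Q_\lambda]$. By (11),
$$[P_j]\le C[Q].$$
Also $[Q]>0$, because $Q(\Gamma(\epsilon))\ne0$ almost everywhere. By (9) with $s=0$, the inequality $M_T>t$ forces $|Q(\Gamma(\epsilon))|\le C[Q]/t$, apart from a null set. Inequality (7) now proves the theorem with $\theta=1/(2D)$. ∎

### 2.3. Random errors

We return to the original numbering and first convert volumes into probabilities. Fix $n$ and let $x=(\epsilon_l,\dots,\epsilon_{l+n-1})/\sigma_l$. By Assumption 1.3, the conditional law of $x$ given $\mathcal F_{l-1}$ has a bounded density and bounded moments of every order.

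Suppose that a set $\mathcal A$, determined by $\mathcal F_{l-1}$, satisfies $\operatorname{vol}(\mathcal A\cap R\mathcal B^n)\le R^{Nn}\delta$ for all $R\ge1$. Then, for each $\eta\in(0,1)$,
$$\operatorname{Prob}(x\in\mathcal A\mid\mathcal F_{l-1})\le C\delta^{1-\eta}. \tag{12}$$
To see this for $\delta<1$, take $R=\delta^{-\eta/(Nn)}$. Use the density bound inside $R\mathcal B^n$ and a sufficiently high moment outside it.

Multiplying all the $e_j$, $z_j$, and $\epsilon_j$ by a common factor does not change the coefficients. Since Theorem 5 is uniform in the starting configuration, it gives the volume bound $CR^{NT}t^{-\theta}$ on $R\mathcal B^T$. Hence
$$\operatorname{Prob}(M_k>t\mid\mathcal F_{k-T})\le Ct^{-\theta/2}\qquad(k\ge2m,\ t\ge1). \tag{13}$$

This estimate is uniform in time, but its exponent is very small. We will raise the exponent by combining it with the next lemma, which has a good exponent but involves the size of the residual. The proof of the lemma is a standard net argument; compare [15].

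**Lemma 6.** *Let $G$ be affine and let Assumptions 1.1–1.3 hold. There are $\mathcal F_k$-measurable random variables $Z_k\ge1$ such that*
$$\sigma_k\sum_{j\in I_k}|a_j|\le Z_k\Big\|\sum_{j\in I_k}a_j\hat F_j\Big\|\quad\text{for all real }a_j, \tag{14}$$
*and $E[Z_k^p\mid\mathcal F_{k-m-1}]\le C$ for each $0<p<\nu$.*

*Proof.* Let $l=\min I_k$, $n=k-l+1$, and $x=(\epsilon_l,\dots,\epsilon_k)/\sigma_l$. By (4), there is an $\mathcal F_{l-1}$-measurable subspace $Y$ of dimension at most $m^2+m+1\le(m+1)^2$ such that
$$\sum_ja_j\hat F_j\in\sigma_lL_\pi x+Y,\qquad L_\pi=[\pi_l(B),\dots,\pi_k(B)].$$
Here the $\pi_j$ are polynomials of degree at most $m$ with $\pi_j(0)=a_j$. Regard $\pi$ as the vector of all their coefficients, which has at most $(m+1)^2$ entries. Define
$$d(x)=\min_{\|\pi\|=1}\operatorname{dist}(L_\pi x,Y).$$
Then (14) holds with $Z_k=\max\{1,\sqrt{m+1}/d(x)\}$.

A nonzero polynomial of degree at most $m$, evaluated at $B$, is a nonzero multiple of $B^i\psi(B)$ with $\psi(0)=1$. The matrix $B$ is invertible, and $\psi(B)^\top\psi(B)=I-S$ for some $S\in\mathcal S$. Thus $L_\pi$ has rank at least $r$ whenever $\pi\ne0$. By compactness, $s_r(L_\pi)\ge1/C$ for $\|\pi\|=1$.

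After projection onto $Y^\perp$, at least $r-(m+1)^2$ singular values of $L_\pi$ are still at least $1/C$. For each unit vector $\pi$ and each $\delta>0$, it follows that
$$\operatorname{vol}\{x\in\mathcal B^n:\operatorname{dist}(L_\pi x,Y)\le\delta\}\le C\delta^{\,r-(m+1)^2}.$$
For $\delta\le1$ the unit sphere has a $\delta$-net with at most $C\delta^{-(m+1)^2}$ points. Replacing $\pi$ by a nearest point of the net changes $L_\pi x$ by at most $C\delta$. Therefore
$$\operatorname{vol}\{x\in\mathcal B^n:d(x)\le\delta\}\le C\delta^\nu .$$
The function $d$ is homogeneous, so (12) gives $\operatorname{Prob}(d(x)\le\delta\mid\mathcal F_{l-1})\le C\delta^{\nu(1-\eta)}$ for every $\eta\in(0,1)$. The moment bound follows. ∎

**Theorem 7.** *Let $G$ be affine, let Assumptions 1.1–1.3 hold, and let $0<p<\nu$. There is $C$, independent of $u_0$ and $\sigma_0$, such that*
$$\sup_{k\ge0}E\,M_k^p\le C .$$

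*Proof.* Since $p<\nu$ is arbitrary, it suffices to prove $\operatorname{Prob}(M_k>t)\le Ct^{-p}$ for all $t$ above a constant threshold.

Choose $p'\in(p,\nu)$, then $\eta>0$ with $(1-2\eta)p'\ge p$, and then an integer $n$ with $n\eta\theta/4\ge p$. Set
$$L=3mn,\qquad R=t^{\eta/(2L)},\qquad J=\{\max(0,k-L),\dots,k\}.$$
Rescale so that $\sigma_k=1$. Outside an event of probability $Ct^{-p}$, we have $\|\epsilon_j\|\le R$ for $\max(0,k-L-m)\le j\le k$. We assume these bounds from now on. By (3) and $M_j\ge1$,
$$\|\hat F_{j+1}\|\le c\|\bar F_j\|+2RM_j\qquad(j,j+1\in J). \tag{15}$$

*Case 1: $\|\hat F_j\|\le t^\eta$ for some $j\in J$.* Let $i_0$ be the least integer with $i_0\ge j$ and $i_0\equiv k\pmod{m+1}$. Then $i_0\le k$ and $j\in I_{i_0}$, so $\|\bar F_{i_0}\|\le t^\eta$.

For $i\in J$, (14) gives $M_i\le Z_i\|\bar F_i\|$. If also $i+m+1\le k$, then the minimization property and (15) give
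$$\|\bar F_{i+m+1}\|\le\|\hat F_{i+1}\|\le3RZ_i\|\bar F_i\|.$$
For large $t$, therefore,
$$M_k\le t^\eta(3R)^L\,\Pi\le t^{2\eta}\,\Pi,\qquad\Pi=\prod_{i\in J,\ i\equiv k\ (\mathrm{mod}\ m+1)}Z_i .$$
Successive indices in this product differ by $m+1$. Lemma 6 and repeated conditioning give $E\,\Pi^{p'}\le C$. The probability that Case 1 occurs and $M_k>t$ is thus at most $Ct^{-(1-2\eta)p'}\le Ct^{-p}$.

*Case 2: $\|\hat F_j\|>t^\eta$ for every $j\in J$.* Call $j\in J$ *quiet* if $M_j\le t^{\eta/2}$. If $j<k$ is quiet and $t$ is large, then
$$2RM_j\le2t^{2\eta/3}\le\tfrac{1-c}2\|\hat F_{j+1}\|.$$
Let $h$ be the distance from $\hat F_{j+1}$ to the affine hull of $\{\hat F_i:i\in I_j\}$. By (15),
$$\tfrac{1+c}2\|\hat F_{j+1}\|\le c\|\bar F_j\|\le c\,(h+\|\hat F_{j+1}\|),$$
so $h\ge\frac{1-c}2\|\hat F_{j+1}\|>0$.

Lemma 2 now shows that $M_j\le\bar M$ whenever $j\in J$ and all earlier indices in $I_j$ are quiet. For large $t$ this makes $j$ quiet too. So $m$ consecutive quiet indices force every later index in $J$ to be quiet.

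If $k\le L$, then $0\in J$ and $M_0=1$. The same induction, started at zero, shows that $k$ is quiet, and so $M_k\le t$.

If $k>L$, divide $\{k-L+1,\dots,k\}$ into $n$ groups of the form $\{i+1,\dots,i+3m\}$. For $M_k>t$ to hold, one of the last $m$ indices $j$ of every group must have $M_j>t^{\eta/2}$. These indices satisfy $j-T\ge i$. By (13), the event for one group has conditional probability at most $Ct^{-\eta\theta/4}$ given $\mathcal F_i$, and it belongs to $\mathcal F_{i+3m}$. The probability that it occurs for all $n$ groups is at most $Ct^{-n\eta\theta/4}\le Ct^{-p}$. ∎

### 2.4. Local improvement and convergence

Define
$$\chi=\frac{1+c}{1-c},\qquad\bar\sigma_k=\sum_{j=0}^{k-1}c^{\,k-1-j}\sigma_j .$$
For a constant noise level $\sigma$, we have $\bar\sigma_k\le\sigma/(1-c)$.

**Theorem 8.** *Let Assumptions 1.1–1.3 hold and let $1\le p<\nu$. In each of the following cases there are random variables $V_k\ge0$ with $\sup_kE\,V_k^p\le C$ for which*
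$$\|e_k\|\le\chi\,c^k\|e_0\|+\bar\sigma_kV_k \tag{16}$$
*holds as stated.*

*(a) If $G$ is affine, then for every $u_0$ and $\sigma_0$, (16) holds almost surely for all $k$.*

*(b) For general $G$, suppose that $q>c^2$ and*
$$\|e_0\|^2\le\sigma_0\le\big(\rho_G/(2\chi)\big)^2 .$$
*Then for every $K\le\infty$, (16) holds simultaneously for all $k\le K$ with probability at least*
$$1-C\sum_{k<K}\sigma_k^{p/2}. \tag{17}$$

*Proof.* (a) By (3) and $\|\bar F_k\|\le\|\hat F_k\|$,
$$\|F(u_{k+1})\|\le c\|F(u_k)\|+\sigma_kW_k,\qquad W_k=(M_k+c)\max_{j\in I_k}\|\epsilon_j\|/\sigma_k .$$
Theorem 7, with an exponent between $p$ and $\nu$, and Hölder's inequality give $E\,W_k^p\le C$. Iterate the recursion and use $(1-c)\|e\|\le\|F(u)\|\le(1+c)\|e\|$. This yields (16) with $V_0=0$ and
$$V_k=\frac1{(1-c)\bar\sigma_k}\sum_{j<k}c^{\,k-1-j}\sigma_jW_j .$$
Minkowski's inequality bounds $E\,V_k^p$.

(b) Let $\tau$ be the first index with $\|e_k\|>2\chi\sqrt{\sigma_k}$, or $\infty$ if there is none. Then $\tau\ge1$. Define
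$$\tilde\epsilon_k=\epsilon_k+\mathbf 1_{\{k<\tau\}}\big(G(u_k)-u^*-Ae_k\big).$$
The added term is $\mathcal F_{k-1}$-measurable and has norm at most $4\chi^2\gamma\sigma_k$. Hence $\{\tilde\epsilon_k\}$ satisfies Assumption 1.3, with constants that depend only on $\{b_n\}$, $c$, and $\gamma$.

Run Algorithm 1 from $u_0$ on the affine map $u\mapsto u^*+Ae$ with errors $\tilde\epsilon_k$. Its iterates equal $u_k$ for all $k\le\tau$. Part (a), applied to this run, supplies the $V_k$ and proves (16) for $k\le\tau$.

It remains to bound $\operatorname{Prob}(\tau\le K)$ for finite $K$; the case $K=\infty$ follows by a limit. Since $c^2<q$, we have $c^k\|e_0\|\le\sqrt{\sigma_k}$. Thus $\tau=k$ implies $\bar\sigma_kV_k>\sqrt{\sigma_k}$, and Markov's inequality gives
$$\operatorname{Prob}(\tau\le K)\le C\sum_{k=1}^K\left(\frac{\bar\sigma_k}{\sqrt{\sigma_k}}\right)^p .$$
From $\sigma_k\ge q^{k-j}\sigma_j$ we obtain
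$$\frac{\bar\sigma_k}{\sqrt{\sigma_k}}\le q^{-1/2}\sum_{j<k}\left(\frac c{\sqrt q}\right)^{k-1-j}\sqrt{\sigma_j}.$$
The geometric kernel is summable, so Young's convolution inequality gives (17). ∎

**Corollary 9.** *Assume the hypotheses of Theorem 8(b).*

*(i) If $\sigma_k\equiv\sigma$, then with probability at least $1-CK\sigma^{p/2}$,*
$$\|e_k\|\le\chi\,c^k\|e_0\|+\frac{\sigma V_k}{1-c}\qquad(0\le k\le K).$$

*(ii) If $\sum_k\sigma_k^{p/2}<\infty$, then $u_k\to u^*$ with probability at least $1-C\sum_k\sigma_k^{p/2}$.*

*(iii) If $\sigma_k=\sigma_0q^k$ with $c^2<q<1$, then with probability at least $1-C\sigma_0^{p/2}$,*
$$\limsup_{k\to\infty}\|e_k\|^{1/k}\le\max(c,q).$$

*Proof.* Part (i) is a special case of Theorem 8(b). For (ii), Young's inequality gives
$$\sum_kE(\bar\sigma_kV_k)^p\le C\sum_k\sigma_k^p. \tag{18}$$
The right side is finite, so $\bar\sigma_kV_k\to0$ almost surely. For (iii), $\bar\sigma_k\le k\sigma_0\max(c,q)^{k-1}$. By the Borel–Cantelli lemma, almost surely $V_k\le k^2$ for all large $k$. ∎

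With $c^2<q\le c$, part (iii) recovers the Picard rate bound $c$.

The condition $\|e_0\|^2\le\sigma_0$ restricts the first noise level and does not limit the final accuracy. To reach a lower level $\sigma_\infty$, take $\sigma_k=\max(\sigma_\infty,\sigma_0q^k)$ with $c^2<q<1$. The admissible initial iterates do not depend on $\sigma_\infty$, and the failure probability over $K$ steps is at most $C(\sigma_0^{p/2}+K\sigma_\infty^{p/2})$.

## 3. Examples

The first two examples verify Assumption 1.2. The third shows that the moment bounds cannot be improved by much.

### 3.1. Symmetric Jacobians

**Proposition 10.** *If $A$ is symmetric with $n>4m$ distinct eigenvalues, then $\inf_{S\in\mathcal S}s_{n-4m}(I-S)>0$.*

*Proof.* Here $I-S=\psi(B)$ for a polynomial $\psi$ of degree at most $4m$ with $\psi(0)=1$. Choose any $4m+1$ distinct eigenvalues of $B$. Lagrange interpolation expresses $\psi(0)$ as a fixed linear combination of the values of $\psi$ at those points.

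There are finitely many such choices. Hence there is $\kappa>0$, independent of $\psi$, such that $|\psi|\ge\kappa$ at some point of every choice. Thus $|\psi|<\kappa$ at no more than $4m$ distinct eigenvalues. ∎

The condition also survives nonsymmetric changes of low rank. Suppose that $\tilde A-A$ has rank $j$. The powers of $B$ and $\tilde B$ up to order $2m$ agree on a subspace of codimension at most $2mj$. Corresponding matrices $S$ and $\tilde S$ have the same quadratic form on that subspace, so their difference has rank at most $4mj$. The lower bound for $A$ with index $r>4mj$ therefore gives one for $\tilde A$ with index $r-4mj$.

### 3.2. Generic Jacobians

**Proposition 11.** *Let $N>4m$. For all $A$ outside a proper algebraic subset of $R^{N\times N}$,*
$$\inf_{S\in\mathcal S}s_{N-4m}(I-S)>0.$$

*Proof.* For a complex array $g=(g_{ab})_{0\le a,b\le2m}$, put $g(B)=\sum g_{ab}(B^\top)^aB^b$. Consider the set of complex matrices $B$ for which some $g\ne0$ gives $\operatorname{rank}g(B)<N-4m$. The defining minors are homogeneous in $g$, so this set is algebraic by projective elimination.

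For real $B$ outside this set, compactness gives $s_{N-4m}(g(B))\ge\kappa\|g\|$ for some $\kappa>0$. Each $I-S$ has the form $g(B)$ with $g_{00}=1$, so the desired bound holds. It remains to exhibit one matrix outside the set.

Let $B\mathbf e_j=2^j\mathbf e_{j+1}$ for $j<N$, and $B\mathbf e_N=0$. Given $g\ne0$, let $d$ be the largest value of $b-a$ with $g_{ab}\ne0$. After transposing $g(B)$ if necessary, we may assume $d\ge0$. For $b=a+d\le2m$ and $j\le N-2m$,
$$(B^\top)^aB^b\mathbf e_j=w_{ab}\,2^{(2a+d)j}\,\mathbf e_{j+d},$$
where $w_{ab}>0$ does not depend on $j$.

Column $j$ of $g(B)$ therefore vanishes below row $j+d$. Its entry in that row is $2^{dj}$ times a fixed nonzero polynomial in $4^j$ of degree at most $2m$. This entry is nonzero for at least $N-4m$ values of $j\le N-2m$, and the corresponding columns are linearly independent. ∎

Thus, when $N\ge(2m+1)^2(2m+2)+4m$, almost every $A$ satisfies Assumption 1.2 with
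$$\nu=N-2m^2-8m-2 .$$

The assumption does exclude some matrices. If a contraction $A$ is skew-symmetric, or a multiple of an orthogonal matrix, then $I\in\mathcal S$. Matrices of very low rank are excluded as well.

### 3.3. Gaussian errors

Let $\mu=N-m+1$. This is the small-ball exponent for the least singular value of an $N\times m$ Gaussian matrix; see [15].

**Theorem 12.** *Let $G$ be affine and let Assumptions 1.1 and 1.2 hold. Let $\epsilon_k=\sigma_k\zeta_k$, where the $\zeta_k$ are independent, identically distributed, centered Gaussian vectors with nonsingular covariance. Suppose that $\sigma_k>0$ is nonincreasing and $\sigma_{k+1}/\sigma_k\to1$. Then there is $C$, which may depend on $u_0$ and $\{\sigma_k\}$, such that*
$$\operatorname{Prob}\big(M_k>t\ \text{and}\ \|e_{k+1}\|>t\sigma_k\big)\ge C^{-1}t^{-\mu}\qquad(k>m,\ t\ge1). \tag{19}$$
*In particular $E\,M_k^\mu=E\|e_{k+1}\|^\mu=\infty$ for $k>m$. Moreover, $\sup_kM_k=\infty$ almost surely. If $\sum_k\sigma_k^\mu=\infty$, then also $\sup_k\|e_k\|=\infty$ almost surely.*

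*Proof.* Assumption 1.3 holds for the natural filtration. For $k\ge m$, let $H$ be the affine hull of $\hat F_{k-m},\dots,\hat F_{k-1}$. Let $w=\sum a_j\hat F_j$ be its point of least norm, and let $y=\sum d_j\hat F_j$ be the projection of $\hat F_k$ onto $H$. Both sets of coefficients sum to one. With $x=\hat F_k-y$, the least-squares solution satisfies
$$\alpha_k^k=-\frac{w^\top x}{\|x\|^2},\qquad e_{k+1}=\sum_ja_je_j+\alpha_k^k\Big(e_k-\sum_jd_je_j\Big)+\bar F_k. \tag{20}$$

We first show that several sequences are bounded in probability, uniformly in $k$. The ratios $c^k/\sigma_k$ and $\bar\sigma_k/\sigma_k$ are bounded. Theorem 8(a) and Lemma 6 therefore give this property for $\|e_k\|/\sigma_k$, $\|\hat F_k\|/\sigma_k$, and $Z_k$.

Next, $\|w\|\ge\sigma_k/Z_{k-1}$ and $\|x\|\le\|\hat F_k-\hat F_{k-1}\|$. The quantity
$$\frac{w^\top x}{\sigma_k\|w\|}=\frac{w^\top(\hat F_k-w)}{\sigma_k\|w\|}$$
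is conditionally Gaussian given $\mathcal F_{k-1}$, with variance bounded below. By (20), $1/|\alpha_k^k|$ is bounded in probability.

By (2), $e_{k+1}-e_k-\alpha_k^k\epsilon_k$ lies in the span of $z_{k-m},\dots,z_{k-1},e_k,Ae_k$. This is a proper subspace of $R^N$ determined by $\mathcal F_{k-1}$. Taking the component along a unit normal to it shows that $\sigma_k/\|e_{k+1}-e_k\|$ is bounded in probability.

Fix $\eta\in(0,1/2)$. At step $k>m$, measure all vectors in units of $\sigma_k$. By the preceding bounds there are $R\ge1$, independent of $k$, and events $\mathcal G_k\in\mathcal F_{k-1}$ of probability at least $1-\eta$ on which
$$\max_{j\in I_k}\|e_j\|\le R,\qquad\max_{k-m\le j<k}\|\hat F_j\|\le R,\qquad Z_{k-1}\le R,\qquad\|e_k-e_{k-1}\|\ge1/R .$$
On $\mathcal G_k$, (14) gives $1/R\le\|w\|\le R$ and $\sum|a_j|\le R^2$.

Consider the values of $\hat F_k=y+x$ for which
$$\|y-\hat F_{k-1}\|\le\frac1{2R^3},\qquad0<\|x\|\le\frac1{16R^5t},\qquad w^\top x\ge\tfrac12\|w\|\|x\|. \tag{21}$$
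For these values, (14) gives $\|\sum d_je_j-e_{k-1}\|\le1/(2R)$. Then (20) yields
$$|\alpha_k^k|\ge8R^4t>t,\qquad\|e_{k+1}\|\ge4R^3t-R^3-R>t .$$

The point $y$ varies in $H$, which has dimension $m-1$. The vector $x$ varies in the orthogonal complement of the directions of $H$, which has dimension $\mu$ and contains $w$. The set (21) therefore has volume at least a constant times $t^{-\mu}$. The conditional density of $\hat F_k=\epsilon_k-Be_k$ is bounded below on it. In the original units,
$$\operatorname{Prob}\big(M_k>t,\ \|e_{k+1}\|>t\sigma_k\mid\mathcal F_{k-1}\big)\ge C_\eta^{-1}t^{-\mu}\,\mathbf 1_{\mathcal G_k}. \tag{22}$$
Taking expectations proves (19).

Finally, let $\omega_k\ge0$ be deterministic with $\sum\omega_k=\infty$. By Markov's inequality, for each $K$,
$$\sum_{m<k\le K}\omega_k\mathbf 1_{\mathcal G_k}\ge\tfrac12\sum_{m<k\le K}\omega_k$$
with probability at least $1-2\eta$. With at least that probability the inequality holds for infinitely many $K$, and then $\sum\omega_k\mathbf 1_{\mathcal G_k}=\infty$.

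Lévy's conditional Borel–Cantelli lemma states that adapted events occur infinitely often, almost surely on the set where their conditional probabilities have infinite sum. Apply it to (22) with fixed $t$ and $\omega_k=1$. Since $t$ and $\eta$ are arbitrary, $\sup_kM_k=\infty$ almost surely. For the last assertion use $t=\rho/\sigma_k$ and $\omega_k=\sigma_k^\mu$, where $\rho\ge\sigma_0$ is arbitrary. ∎

For example, in the setting of Theorem 12 let $\sigma_k=(k+1)^{-a/2}$ with $a>0$, which corresponds to a sample size growing like $k^a$. By (16) and (18), Anderson($m$) converges almost surely if $a>2/\nu$. Its iterates are almost surely unbounded if $a\le2/\mu$. Picard iteration converges almost surely for every $a>0$, since its error is Gaussian with mean tending to zero and covariance $O(\sigma_k^2)$.

## 4. Conclusions

For contractive Jacobians that satisfy Assumption 1.2, and errors with bounded densities and all moments, local improvement and convergence of unmodified Anderson($m$) can be proved with no hypothesis on the coefficients. On affine problems the coefficients have uniformly bounded moments, and the iteration stagnates at the order of the noise in $L^p$ for all time. With Gaussian errors of constant size it also makes rare, arbitrarily large excursions, so the usual uniform bound is false. For generic Jacobians, the order at which the moments become infinite lies between $N-2m^2-8m-2$ and $N-m+1$.

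Three limitations remain. The constants are not explicit and depend on the dimension, so the results give the order of the stagnation level but not its ratio to the Picard level. The nonlinear theorem requires $\|e_0\|^2\le\sigma_0$ and $q>c^2$. We do not know whether Assumption 1.2 can be dropped.
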